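\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{lemmarestatement}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Gs}{\mathbf{G}^*}

\title{Multi-Marginal Coupling Bounds without Poisson Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupling-based diagnostics for Markov chain Monte Carlo work best when the
coupled chains occupy few distinct states. Phan, Flamich, Khisti and Asoodeh
bounded the least expected number of distinct values in a coupling of $C$
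probability measures, using list-level coupling for the lower bound and the
Poisson matching lemma for the upper bound. We give a short proof of their
theorem that uses neither tool. For the lower bound, we partition the space
according to which density is largest. For the upper bound, we apply the
classical two-measure maximal coupling along an ordering of the measures and
average over orderings. The argument covers both the original and the revised
statement of the theorem and gives stronger inequalities. In particular, the
optimum is at most $1+2S/C$, where $S$ is the sum of the pairwise
total-variation distances, and this is best possible for every $C$ and $S$.
\end{abstract}

\section{Introduction}

One way to assess the convergence of Markov chain Monte Carlo is to run several
chains with shared randomness and record when they merge
\citep{johnson1996,biswas2019}. Each step of such a scheme couples $C$
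transition distributions, and its progress can be measured by the number $G$ of
distinct states that it outputs. \citet{phan2026} studied the smallest possible
value $\Gs$ of $\E[G]$. Their main theorem bounds $\Gs$ from below by
Hockey-Stick divergences and from above by total-variation distances.

Their lower bound comes from the optimal probability that one random variable
lies in a list of others. Their upper bound comes from selecting all $C$ samples
out of one marked Poisson process. The Poisson matching lemma \citep{li2021}
controls the disagreement of every pair, and a count of disagreeing pairs,
followed by Jensen's inequality, turns this into a bound on $\E[G]$. A revised
version of their paper states a different upper bound, again obtained by Poisson
matching.

Controlling all $\binom C2$ pairs at once is the hard part of this argument, and
it can be avoided. If the samples are drawn one after another, a new value can
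appear only when a sample differs from its predecessor. Hence only $C-1$ pairs
matter, and ordinary maximal coupling handles all of them optimally. The square
root in the original bound then results from multiplying a linear estimate by
the trivial inequality $\Gs\le C$. Our contributions are as follows.
\begin{enumerate}
\item In Section~\ref{sec:lower}, we derive the lower bound by telescoping a
pointwise maximum of densities. No coupling is constructed.
\item In Section~\ref{sec:upper}, we derive the original and the revised upper
bounds from $C-1$ successive maximal couplings. This is the main
simplification: it needs no point process, matching lemma, pair count or
Jensen's inequality.
\item In Section~\ref{sec:examples}, we show that our intermediate bounds are
exact on a family where both original bounds are off by unbounded factors.
\end{enumerate}

\section{Bounds for Multi-Marginal Coupling}\label{sec:bounds}

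We first fix notation for two measures. Write $(a)_+=\max\{a,0\}$. If $P$ and
$Q$ have densities $p$ and $q$ with respect to $\lambda$, then
$\TV(P,Q)=\int(p-q)_+\dd\lambda=\int(q-p)_+\dd\lambda$, and therefore
\begin{equation}\label{eq:tv}
\int\min\{p,q\}\dd\lambda=1-\TV(P,Q),
\qquad
\int\max\{p,q\}\dd\lambda=1+\TV(P,Q).
\end{equation}
The Hockey-Stick divergence of order $m\ge1$ is
$E_m(P\|Q)=\int(p-mq)_+\dd\lambda$.

\paragraph{Problem setup.}
Let $C\ge2$, and let $P^1,\dots,P^C$ be probability measures on a measurable
space $\mathcal X$. We assume only that the diagonal of
$\mathcal X\times\mathcal X$ is measurable, so that the count $G$ below is a
random variable. Let $p_1,\dots,p_C$ be densities with respect to a common
$\sigma$-finite measure $\lambda$; the choice $\lambda=\sum_iP^i$ is always
available. Define
\[
G=\bigl|\{X^1,\dots,X^C\}\bigr|,
\qquad
\Gs=\inf\E[G],
\]
where the infimum runs over all joint laws with $X^i\sim P^i$ for every $i$.
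We abbreviate
\[
d_{ij}=\TV(P^i,P^j),\qquad S=\sum_{i<j}d_{ij}.
\]
The revised statement also uses the quantity
\[
J_{ij}=\int_{\{p_ip_j>0\}}
\left[\int\max\left\{\frac{p_i(v)}{p_i(y)},\frac{p_j(v)}{p_j(y)}\right\}
\lambda(\mathrm dv)\right]^{-1}\lambda(\mathrm dy).
\]

\begin{theorem}[\citet{phan2026}, Theorem 2.1]\label{thm:main}
For a permutation $\sigma$ of $\{1,\dots,C\}$ and $1\le k<C$, put
$\bar\nu^{\sigma(k)}=\frac1{C-k}\sum_{j>k}P^{\sigma(j)}$. Then
\begin{align}
\Gs&\ge 1+\max_\sigma\sum_{k=1}^{C-1}
E_{C-k}\bigl(P^{\sigma(k)}\,\big\|\,\bar\nu^{\sigma(k)}\bigr),
\label{eq:L}\\
\Gs&\le\frac12\left(1+\sqrt{1+8\sum_{i<j}\frac{2d_{ij}}{1+d_{ij}}}\right),
\label{eq:U1}\\
\Gs&\le C-\max_\sigma\sum_{k=1}^{C-1}J_{\sigma(k)\sigma(k+1)}
\le 1+\min_\sigma\sum_{k=1}^{C-1}
\frac{2d_{\sigma(k)\sigma(k+1)}}{1+d_{\sigma(k)\sigma(k+1)}}.
\label{eq:U2}
\end{align}
\end{theorem}

The original theorem consists of \eqref{eq:L} and \eqref{eq:U1}; the revised one
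replaces \eqref{eq:U1} by \eqref{eq:U2}. We obtain all three from the chain
\begin{equation}\label{eq:chain}
\int\max_ip_i\dd\lambda
\;\le\;\Gs\;\le\;
1+\min_\sigma\sum_{k=1}^{C-1}d_{\sigma(k)\sigma(k+1)}
\;\le\;1+\frac{2S}{C}.
\end{equation}
Its first two inequalities are Lemmas~\ref{lem:cells} and~\ref{lem:seq}, each of
which has a one-paragraph proof in the appendix. The argument relies on no
outside result.

\subsection{Lower Bound with Disjoint Cells}\label{sec:lower}

Give each measure the region on which its density is largest. Samples that fall
in their own regions cannot coincide, which leads to the following bound. For
finite $\mathcal X$ it appears in \citet{makur2023,makur2025}.

\begin{lemma}[Disjoint Cells]\label{lem:cells}
Every coupling of $P^1,\dots,P^C$ satisfies
$\E[G]\ge\int\max_ip_i\dd\lambda$.
\end{lemma}

The proof is in Appendix~\ref{app:cells}. To deduce \eqref{eq:L}, fix $\sigma$
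and relabel the measures so that $\sigma$ is the identity. Let
$M_k=\max_{j\ge k}p_j$. A maximum of nonnegative numbers is at most their sum,
so for $k<C$,
\[
M_k-M_{k+1}=(p_k-M_{k+1})_+\ge\Bigl(p_k-\sum_{j>k}p_j\Bigr)_+ .
\]
The right side integrates to $E_{C-k}(P^k\|\bar\nu^k)$. Summed over $k<C$, the
left side telescopes to $M_1-p_C$, whose integral is at most $\Gs-1$ by
Lemma~\ref{lem:cells}. This proves \eqref{eq:L}.

\subsection{Upper Bounds via Sequential Coupling}\label{sec:upper}

Algorithm~\ref{alg:seq} visits the measures in a given order. At each step it
keeps the previous sample as often as the next marginal allows, and otherwise it
draws again. Each step is the classical maximal coupling
\citep[Proposition~4.7]{levin2017}, and only a redraw can add a new value.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} densities $p_1,\dots,p_C$ and an ordering $\sigma$\;
\textbf{Output:} $(X^1,\dots,X^C)$ with $X^i\sim P^i$\;
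Draw $X^{\sigma(1)}\sim P^{\sigma(1)}$\;
\For{$k=1,\dots,C-1$}{
  $(i,j)\gets(\sigma(k),\sigma(k+1))$; draw an independent
  $U\sim\mathrm{Unif}(0,1)$\;
  \eIf{$d_{ij}=0$ \textnormal{or} $U\,p_i(X^i)\le p_j(X^i)$}{
    $X^j\gets X^i$\tcp*{copy}
  }{
    Draw $X^j$ independently from the density
    $(p_j-p_i)_+/d_{ij}$\tcp*{redraw}
  }
}
\caption{Sequential maximal coupling}\label{alg:seq}
\end{algorithm}

\begin{lemma}[Sequential Coupling]\label{lem:seq}
For every $\sigma$, Algorithm~\ref{alg:seq} outputs a coupling of
$P^1,\dots,P^C$ with
\[
\E[G]\le1+\sum_{k=1}^{C-1}d_{\sigma(k)\sigma(k+1)} .
\]
\end{lemma}

The proof is in Appendix~\ref{app:seq}. We now deduce the two upper bounds.

\paragraph{The original bound.}
When $\sigma$ is uniformly random, each pair $\{\sigma(k),\sigma(k+1)\}$ is
uniform among the $\binom C2$ pairs. The sum in Lemma~\ref{lem:seq} therefore
has mean $(C-1)S/\binom C2=2S/C$. This completes \eqref{eq:chain} and gives
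$0\le\Gs-1\le2S/C$. Multiplying by $\Gs\le C$, we get $\Gs(\Gs-1)\le2S$, that
is,
\begin{equation}\label{eq:sqrt}
\Gs\le\frac{1+\sqrt{1+8S}}2 .
\end{equation}
Since $d\le 2d/(1+d)$ for $d\in[0,1]$, this proves \eqref{eq:U1}.

\paragraph{The revised bound.}
Fix $y$ with $w=\min\{p_i(y),p_j(y)\}>0$. The inner integrand in $J_{ij}$ is at
least each of its two entries, and it is at most $\max\{p_i(v),p_j(v)\}/w$. By
\eqref{eq:tv}, the inner integral thus lies between $1/w$ and $(1+d_{ij})/w$.
Taking reciprocals and integrating over $y$ gives
$\frac{1-d_{ij}}{1+d_{ij}}\le J_{ij}\le1-d_{ij}$, or equivalently
\begin{equation}\label{eq:J}
d_{ij}\le1-J_{ij}\le\frac{2d_{ij}}{1+d_{ij}} .
\end{equation}
Sum \eqref{eq:J} over the consecutive pairs of $\sigma$, apply
Lemma~\ref{lem:seq}, and minimize over $\sigma$. This proves \eqref{eq:U2} and
completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

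\begin{remark}\label{rem:any}
The inequality
$G\le1+\sum_k\mathbf 1\{X^{\sigma(k)}\ne X^{\sigma(k+1)}\}$ holds for any
coupling and any $\sigma$. Let $D$ be the number of pairs $i<j$ with
$X^i\ne X^j$. Averaging over $\sigma$ gives $\E[G]\le1+2\E[D]/C$, and the same
multiplication gives $\E[G]\le\frac12\bigl(1+\sqrt{1+8\E[D]}\bigr)$. So we also
recover the bound for arbitrary couplings in Appendix~D of the original version
of \citep{phan2026}.
\end{remark}

\section{Examples}\label{sec:examples}

We evaluate \eqref{eq:chain} on two families, in both of which it determines
$\Gs$.

\begin{example}[Perturbed uniform measures]\label{ex:unif}
For $t\in[0,1]$, let $P^i=(1-t)\,\mathrm{Unif}\{1,\dots,C\}+t\,\delta_i$. Then
$d_{ij}=t$ for $i\ne j$, and $\sum_x\max_ip_i(x)=1-t+Ct$. The two ends of
\eqref{eq:chain} coincide, so
\[
\Gs=1+(C-1)t=1+2S/C .
\]
As $t$ varies, $S$ takes every value in $[0,\binom C2]$. Hence $1+2S/C$ is the
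best upper bound that depends only on $C$ and $S$. For $C\ge4$ and
$t=C^{-1/2}$, we have $\sqrt C\le\Gs\le\sqrt C+1$. In contrast, the right side
of \eqref{eq:L} is at most $7/2$, and that of \eqref{eq:U1} is at least
$C^{3/4}$; see Appendix~\ref{app:gap}.
\end{example}

\begin{example}[Shifted exponentials]\label{ex:exp}
Let $p_i(x)=e^{-(x-i)}\mathbf 1\{x\ge i\}$. The largest density is $p_i$ on
$[i,i+1)$ for $i<C$, and $p_C$ on $[C,\infty)$. Thus
$\int\max_ip_i\dd x=1+(C-1)(1-e^{-1})$. Also $d_{i,i+1}=1-e^{-1}$, so the
natural ordering attains this value, and $\Gs=C-(C-1)e^{-1}$. This formula was
obtained in \citep[Appendix~C]{phan2026} by analyzing the Poisson construction.
\end{example}

\section{Related Work}

\paragraph{Multi-marginal coupling.}
Theorem~\ref{thm:main} is due to \citet{phan2026}. Their experiments include
maximal couplings along a random sequence, and to a random anchor, as baselines.
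Our argument shows that a construction of this baseline type already proves
their upper bounds. \citet{makur2023,makur2025} study the same objective on
finite alphabets, where $\sum_x\max_ip_i(x)$ is called the max-Doeblin
coefficient. They prove Lemma~\ref{lem:cells} in that setting, give conditions
for equality, and show that equality can fail already for $C=3$. Our proof of
the lemma uses the maximum-likelihood partition familiar from hypothesis
testing, which works on general spaces. Closely related problems have long been
studied in survey sampling under the name of sample overlap
\citep{keyfitz1951,ernst1999}.

\paragraph{Pairwise constructions.}
Maximal coupling is classical, and composing couplings along a path is a
standard device, used for instance in path coupling \citep{bubley1997}.
\citet{angel2019} construct couplings with disagreement probability at most
$2d_{ij}/(1+d_{ij})$ for all pairs at once; see also \citet{li2021}. In their
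introduction, Angel and Spinka also average over a random anchor to bound a sum
of pairwise costs, which is the closest precedent for our averaging step. The
estimate \eqref{eq:J} is known for discrete measures
\citep{moulton2018,angel2019}, and we reproved it for completeness. What we add
is the observation that these elementary ingredients, together with
$\Gs\le C$, imply all of Theorem~\ref{thm:main} in the stronger form
\eqref{eq:chain}.

\section{Conclusion}

We proved the multi-marginal coupling bounds of \citet{phan2026} using one
partition of the state space and $C-1$ maximal couplings. The proof also
identifies the best upper bound in terms of $C$ and the sum of the pairwise
distances.

Our argument concerns the value $\Gs$ and does not replace Poisson matching as
an algorithm. That method needs no ordering and controls every pair, and it
outperforms the pairwise baselines for large $C$ in the experiments of
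\citep{phan2026}. Since the sequential coupling already meets the bounds of
Theorem~\ref{thm:main}, explaining this advantage will require finer estimates.

\appendix

\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

\begin{lemmarestatement}[Disjoint Cells]
Every coupling of $P^1,\dots,P^C$ satisfies
$\E[G]\ge\int\max_ip_i\dd\lambda$.
\end{lemmarestatement}

\begin{proof}
Let $B_i$ be the set of $x$ for which $i$ is the smallest index maximizing
$p_i(x)$. These sets form a measurable partition of $\mathcal X$. The samples
$X^i$ with $X^i\in B_i$ lie in disjoint sets, so they are distinct, and
$G\ge\sum_i\mathbf 1\{X^i\in B_i\}$. Taking expectations,
\[
\E[G]\ge\sum_i\int_{B_i}p_i\dd\lambda=\int\max_ip_i\dd\lambda. \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:seq}}\label{app:seq}

\begin{lemmarestatement}[Sequential Coupling]
For every $\sigma$, Algorithm~\ref{alg:seq} outputs a coupling of
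$P^1,\dots,P^C$ with $\E[G]\le1+\sum_{k=1}^{C-1}d_{\sigma(k)\sigma(k+1)}$.
\end{lemmarestatement}

\begin{proof}
Consider the step from $i=\sigma(k)$ to $j=\sigma(k+1)$, and assume by induction
that $X^i\sim P^i$. For measurable $A$, the probability that the step copies a
value in $A$ is $\int_A\min\{p_i,p_j\}\dd\lambda$; this includes the case
$d_{ij}=0$, where $p_i=p_j$ almost everywhere. By \eqref{eq:tv}, the step
therefore redraws with probability $d_{ij}$, and
\[
\Pr(X^j\in A)=\int_A\min\{p_i,p_j\}\dd\lambda+\int_A(p_j-p_i)_+\dd\lambda
=P^j(A).
\]
So all marginals are correct. A copy adds no new value and a redraw adds at most
one, so $G$ is at most one plus the number of redraws. Taking expectations gives
the bound.
\end{proof}

\section{Calculations for Example~\ref{ex:unif}}\label{app:gap}

These calculations are not needed for Theorem~\ref{thm:main}. Let $C\ge4$ and
$t=C^{-1/2}\le1/2$, so that $\Gs=\sqrt C+1-t$.

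\paragraph{Hockey-Stick bound.}
Fix $\sigma$ and $k<C$, and put $m=C-k$. At a point $x\ne\sigma(k)$, the mass of
$P^{\sigma(k)}$ is $(1-t)/C$, which is at most the mass of any other $P^j$
there. Only $x=\sigma(k)$ contributes to the divergence, so
\[
E_m\bigl(P^{\sigma(k)}\,\big\|\,\bar\nu^{\sigma(k)}\bigr)
=\Bigl(t-(m-1)\frac{1-t}{C}\Bigr)_+ .
\]
Each such term is at most $t$, and at most $1+Ct/(1-t)$ of them are nonzero.
Since $Ct^2=1$, the right side of \eqref{eq:L} is at most
$1+t+1/(1-t)\le7/2$.

\paragraph{Square-root bound.}
We have
\[
\sum_{i<j}\frac{2d_{ij}}{1+d_{ij}}
=\frac{C(C-1)}{\sqrt C+1}=C\bigl(\sqrt C-1\bigr)\ge\frac{C^{3/2}}2 .
\]
Hence the right side of \eqref{eq:U1} is at least
$\frac12\sqrt{4C^{3/2}}=C^{3/4}$.

\end{document}
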